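\documentclass[12pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\strut\hfill$\blacksquare$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf When Split Ribosome Pools Remain Stable under Cross-talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal ribosomes give a synthetic circuit a pool of ribosomes separate from that of its host. Miller, Al-Radhawi and Sontag proved that the resulting Orthogonal Ribosomal Flow Model (ORFM) is globally asymptotically stable when every mRNA is read by a single species of ribosome. This work extends their theorem to cross-talk of arbitrary strength among any number of species. A strict Lyapunov function gives global exponential stability under two conditions on the shared strands: the species have equal elongation and termination rates, and their initiation laws are matched, as they always are for mass-action initiation. Neither condition can be dropped. For one shared strand that meets the first condition, the second is necessary and sufficient for stability in every surrounding network of unshared strands. Finally, an isolated three-codon strand with species-dependent rates can have an unstable steady state, which gives a negative answer to the stability question left open with the ORFM.
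\end{abstract}

\section{Introduction}
\label{sec:intro}

A ribosome translates an mRNA by attaching at one end, advancing one codon at a time, and detaching with a finished polypeptide at the other end. It cannot pass the ribosome ahead of it, and while it is bound it is unavailable to the rest of the cell. Genes are therefore coupled through the supply of free ribosomes, and a synthetic circuit competes with its host for that supply.

Orthogonal ribosomes reduce this competition. Their modified 16S rRNA recognizes binding sites placed only on circuit mRNAs \cite{rackham}. Recognition is imperfect, so a ribosome sometimes initiates on an mRNA intended for another species. This is called cross-talk, and it makes different species queue on the same strand.

Miller, Al-Radhawi and Sontag \cite{miller} described split pools by the Orthogonal Ribosomal Flow Model (ORFM). Their main theorem states that, without cross-talk, each total number of ribosomes determines one globally asymptotically stable steady state. They also formulated a model with cross-talk, which the theorem does not cover. Even for a single strand with species-dependent rates, they left stability and a simple computation of the steady state as open questions, and reported convergence in all simulations.

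We prove that the closed network is globally exponentially stable for cross-talk of any strength, provided that species sharing a strand move along it at equal rates and have matched initiation laws (Theorem~\ref{t.main}). Both conditions are vacuous without cross-talk, and the second is automatic for mass-action initiation. Global stability also survives sufficiently small changes of the rate constants in any fixed network of this kind. We then derive a reciprocity condition whose failure allows a network to be destabilized by adding two unshared strands and slowing one conversion reaction (Theorem~\ref{t.recip}). It shows that neither hypothesis can be removed. Lastly, we compute the steady state of an isolated strand with arbitrary rates and give an example in which it is unstable (Theorem~\ref{t.open}).

Section~\ref{sec:prelim} recalls the earlier models and their stability theory. Section~\ref{sec:model} sets up the ORFM with cross-talk and states the stability theorem. Section~\ref{sec:loss} describes how stability is lost, and Section~\ref{sec:conclusion} lists the questions that remain. Proofs are collected in the Appendix.

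\section{Ribosomal Flow Models (RFMs)}
\label{sec:prelim}

\subsection{One Species per Strand}

The RFM \cite{reuveni} is a mean-field version of the totally asymmetric simple exclusion process. With occupancies $s_j\in[0,1]$ and initiation rate $u$, it reads
\begin{equation}\label{eq:rfm}
\dot s_j=R_{j-1}-R_j,\qquad R_0=u(1-s_1),\qquad R_j=\lambda_js_j(1-s_{j+1}),\qquad 1\le j\le n,
\end{equation}
where $s_{n+1}=0$. For constant $u>0$ all solutions converge to a unique steady state $e$ \cite{margaliot}, which can be computed from the Perron eigenvector of a tridiagonal matrix \cite{poker}. Raveh \emph{et al.} \cite{raveh} proved global convergence for many strands that draw on one finite pool. The ORFM \cite{miller} has several pools, and its stability proof uses the $\ell_1$ norm of the vector field as a non-strict robust Lyapunov function.

Later work has generalized these results. Szederk\'enyi \emph{et al.} \cite{szederkenyi} proved global stability on any strongly connected graph of finite compartments with monotone kinetics. V\'aghy and Szederk\'enyi \cite{vaghy} studied time-varying rates and logarithmic Lyapunov functions for such systems. Al-Radhawi, Angeli and Sontag \cite{alradhawi} showed that piecewise linear robust Lyapunov functions imply nonexpansivity and, under further conditions, contraction on positive compact sets and entrainment.

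\subsection{Several Species per Strand}

In the compartmental models above, each compartment holds one kind of particle. When several kinds share a codon they obstruct each other, and the Jacobian has negative off-diagonal entries. It was observed in \cite{miller} that if all species move at equal rates, then the total occupancies of an isolated strand obey \eqref{eq:rfm}. This reduction does not close in a network, because each ribosome returns to the pool of its own species.

Bonnin \emph{et al.} \cite{bonnin} found the mean-field steady state of a two-species exclusion process with species-dependent entry and exit rates. For related multi-commodity traffic networks, Sipione and Como \cite{sipione} proved local stability of the free-flow equilibrium and estimated its basin of attraction. Wu \emph{et al.} \cite{wu} gave a stability criterion for shared buffers that restricts the coupling between commodities. We know of no earlier global stability theorem for the ORFM with cross-talk.

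\section{Orthogonal Ribosomal Flow Model with Cross-talk}
\label{sec:model}

\subsection{Formulation}

There are $M$ species of ribosomes with pools $z_1,\dots,z_M$, and a pool $z_E$ of empty ribosomes. Each of finitely many strands $i$ has a length $n^i$, a multiplicity $m^i$, and a nonempty set $P^i$ of species that initiate on it. A strand is \emph{private} if $P^i$ has one element and \emph{shared} otherwise. For $p\in P^i$, the occupancy of codon $j$ by species $p$ is $x_j^{pi}$. The total occupancy is $s_j^i=\sum_px_j^{pi}$ and the vacancy is $w_j^i=1-s_j^i$, with $w^i_{n^i+1}=1$. The initiation rates and fluxes are
\begin{equation}\label{eq:flux}
u^{pi}=\lambda_0^{pi}G^{pi}(z_p),\qquad R_0^{pi}=u^{pi}w_1^i,\qquad R_j^{pi}=\lambda_j^{pi}x_j^{pi}w_{j+1}^i\quad(1\le j\le n^i).
\end{equation}
The cross-talk network described in \cite[Sec.~III-C, III-D]{miller} is then
\begin{subequations}\label{eq:model}
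\begin{align}
\dot z_E&=\textstyle\sum_p(k_p^-z_p-k_p^+z_E),\\
\dot z_p&=k_p^+z_E-k_p^-z_p+\textstyle\sum_{i:\,p\in P^i}m^i\big(R^{pi}_{n^i}-R_0^{pi}\big),\label{eq:pool}\\
\dot x_j^{pi}&=R_{j-1}^{pi}-R_j^{pi}.\label{eq:strand}
\end{align}
\end{subequations}
All rate constants are positive. Every $G^{pi}$ is \emph{admissible}: it is $C^1$ on $[0,\infty)$, vanishes at $0$, and has positive derivative on $(0,\infty)$. The original ORFM is the case in which all strands are private. We omit the index $i$ when discussing one strand.

Write $\xi=(x,z)$. The number of ribosomes
\[
N(\xi)=z_E+\textstyle\sum_pz_p+\sum_im^i\sum_{p,j}x_j^{pi}
\]
is conserved. Let $\|\cdot\|$ be the $\ell_1$ norm with the same weights. For $N_r>0$, the state space $\Omega$ is the compact set on which $N=N_r$ and all pools, occupancies and vacancies are nonnegative. The subset on which they are all positive is $\Omega^\circ$.

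It is convenient to measure each pool by its \emph{level} $\zeta_p=z_p/K_p$, where $K_p=k_p^+/k_p^-$ and $K_E=1$. When all levels equal $c>0$, the total initiation rate on strand $i$ and the \emph{share} of species $p$ in it are
\begin{equation}\label{eq:shares}
U^i(c)=\sum_{p\in P^i}\lambda_0^{pi}G^{pi}(K_pc),\qquad \pi^{pi}(c)=\frac{\lambda_0^{pi}G^{pi}(K_pc)}{U^i(c)}.
\end{equation}

\subsection{Steady States}

Steady states reduce to those of \eqref{eq:rfm} through harmonic means. This applies the effective exit rate of \cite{bonnin} at every codon.

\begin{proposition}\label{p.steady}
(1) A strand \eqref{eq:strand} with constant inputs $u^p>0$ has exactly one steady state, and its Jacobian there is nonsingular. Put
\begin{equation}\label{eq:harmonic}
u=\textstyle\sum_pu^p,\qquad\pi^p=u^p/u,\qquad1/\lambda_j=\sum_p\pi^p/\lambda_j^p\quad(1\le j\le n),
\end{equation}
and let $e$ be the steady state of \eqref{eq:rfm} for these rates. Then $s_j=e_j$ and $x_j^p=\pi^p\lambda_je_j/\lambda_j^p$.

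\noindent(2) Let $\xi(c)$ be the state in which all levels equal $c$ and each strand is at the corresponding steady state. The steady states of \eqref{eq:model} in $\Omega$ are the points $\xi(c)$, $c>0$, with $N(\xi(c))=N_r$. There is exactly one if the effective rates $\lambda_j$ of every strand are independent of $c$.
\end{proposition}

The eigenvector method of \cite{poker} therefore computes the steady state of any cross-talk strand. We denote the total occupancies of strand $i$ in the state $\xi(c)$ by $e_j^i(c)$, and its total flux by $J^i(c)$.

\subsection{Stability under Cross-talk}

Our two hypotheses concern only the shared strands.

\medskip
\noindent\textbf{(H1) Equal rates.} On each shared strand, $\lambda_j^{pi}$ does not depend on $p\in P^i$ for $1\le j\le n^i$.

\smallskip
\noindent\textbf{(H2) Matched initiation.} There are an admissible function $g$ and exponents $\gamma^i>0$ such that $G^{pi}(K_pc)/g(c)^{\gamma^i}$ is independent of $c>0$, for each shared strand $i$ and each $p\in P^i$.
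\medskip

Hypothesis (H1) says that the species differ in how they recognize an mRNA and behave alike once bound. The rates may still vary freely between codons and between strands. Hypothesis (H2) holds for all $k_p^\pm$ if $G^{pi}(z)=z$ on the shared strands. It also holds if these strands use one saturation function, such as $\tanh$, and the $K_p$ are equal. The constants $\lambda_0^{pi}$, which set the strength of the cross-talk, are unrestricted. We take $\gamma^i=1$ on private strands, and $g(c)=c$ if no strand is shared.

Under these hypotheses the shares $\pi^{pi}$ are constant, and Proposition~\ref{p.steady} gives a unique steady state $\xi^*=\xi(c^*)$ in $\Omega$. Fix a number $\bar c$ larger than every level attained in $\Omega$, and define
\begin{equation}\label{eq:levels}
\mu(c)=\log\frac{g(c)}{g(c^*)},\qquad c_j^i(s)=(e_j^i)^{-1}\big(\min\{s,e_j^i(\bar c)\}\big)\quad(0<s<1).
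\end{equation}
Thus $c_j^i(s)$ is the pool level, capped at $\bar c$, that would hold codon $j$ at occupancy $s$.

\begin{theorem}\label{t.main}
Suppose that \eqref{eq:model} satisfies (H1) and (H2), and let $N_r>0$.

\noindent(1) The function
\begin{align*}
V(\xi)={}&\sum_{p\in\{1,\dots,M,E\}}K_p\int_{c^*}^{\zeta_p}\mu(c)\,dc\\
&+\sum_im^i\sum_{j=1}^{n^i}\left[\int_{e_j^i(c^*)}^{s_j^i}\mu\big(c_j^i(s)\big)\,ds+\frac1{\gamma^i}\sum_{p\in P^i}x_j^{pi}\log\frac{x_j^{pi}}{\pi^{pi}s_j^i}\right]
\end{align*}
is a strict Lyapunov function: $V(\xi^*)=0$, while $V>0$ and $\dot V<0$ on $\Omega^\circ\setminus\{\xi^*\}$.

\noindent(2) The unique steady state $\xi^*$ lies in $\Omega^\circ$ and is globally exponentially stable. That is, there are $B,\alpha>0$, depending on the network and on $N_r$, such that
\[
\|\xi(t)-\xi^*\|\le Be^{-\alpha t}\|\xi(0)-\xi^*\|\qquad\text{for all }\xi(0)\in\Omega,\ t\ge0.
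\]
\end{theorem}

When all strands are private there is no hypothesis to check, and Theorem~\ref{t.main} recovers the stability conclusion of \cite[Theorem~1]{miller}.

The two terms in brackets have different origins. The first uses the whole family of steady states, in the manner of the adapted entropies for conservation laws with a space-dependent flux \cite{baiti,audusse}. The second is a relative entropy of the species composition. Entropies of this kind are classical for reaction networks \cite{horn}, and Bramson \cite{bramson} used one for first-in first-out networks whose service rates do not depend on the class, a condition analogous to (H1). The point of (H2) is that the two terms together exactly balance the exchange of ribosomes with the pools.

\subsection{Weak Cross-talk with Arbitrary Rates}

Suppose that further species are admitted to some strands, each with an arbitrary admissible $G^{pi}$ and arbitrary positive rates $\lambda_1^{pi},\dots,\lambda^{pi}_{n^i}$, but with $\lambda_0^{pi}=0$. Call the result an \emph{extension} of the network.

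\begin{corollary}\label{c.robust}
Fix $N_r>0$ and an extension of a network satisfying (H1) and (H2). After any sufficiently small change of the rate constants that keeps all $\lambda_0^{pi}\ge0$, the system has a globally asymptotically stable steady state with $N_r$ ribosomes.
\end{corollary}

In particular, each ORFM with a given $N_r$ tolerates sufficiently weak cross-talk of any kind. The next section shows that the tolerance cannot be uniform over networks.

\section{Loss of Stability}
\label{sec:loss}

\subsection{Non-reciprocal Networks}

Consider any network \eqref{eq:model} with $M\ge2$, without assuming (H1) or (H2). Hold the pools at levels $\zeta_1,\dots,\zeta_M$ and put each strand at its steady state. Let $L_p=\sum_im^i\sum_jx_j^{pi}$ be the resulting number of bound ribosomes of species $p$, and set
\[
C_{pq}=\frac{\partial L_p}{\partial\zeta_q}(c,\dots,c).
\]
Row sum $p$ of $C$ is the response of species $p$ to a rise in all pools. Column sum $p$ is the response of all species to a rise in pool $p$. If the two differ for some species, which we label $1$, then the network can be destabilized.

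\begin{theorem}\label{t.recip}
Suppose that $\sum_qC_{1q}\ne\sum_qC_{q1}$ at some level $c>0$. Then one can add a private strand for species $1$ and a private strand for species $2$, both with multiplicity one and $G(z)=z$, and multiply $k_1^+$ and $k_1^-$ by a common small factor, so that the steady state of the new network at level $c$ is unstable. Its Jacobian, restricted to the level set of $N$, has a non-real eigenvalue with positive real part.
\end{theorem}

The proof adapts Llewellyn's criterion \cite{llewellyn}, which decides when an electrical two-port can be destabilized by passive terminations. Long private strands act as those terminations.

Fix the constants $K_p$. Call a shared strand \emph{safe} if every network made of this strand and any private strands has a globally asymptotically stable steady state, for all $N_r>0$ and all $k_p^\pm$ with the given ratios.

\begin{corollary}\label{c.safe}
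(1) A shared strand satisfying (H1) is safe if and only if it satisfies (H2), that is, if and only if its shares $\pi^p(c)$ do not depend on $c$.

\noindent(2) Let two species share a strand with $n\ge2$, $G^p(z)=z$, and $\lambda_j^1=\lambda_j^2$ for $1\le j<n$. The strand is safe if and only if $\lambda_n^1=\lambda_n^2$.
\end{corollary}

For example, a two-species strand satisfying (H1) with $G^1=G^2=\tanh$ is safe exactly when $K_1=K_2$. Neither criterion depends on the size of the positive constants $\lambda_0^p$. Arbitrarily weak cross-talk, combined with an arbitrarily small mismatch, therefore destabilizes some network.

The unstable networks in part (1) become globally stable if each $G^{pi}$ is replaced by the identity, a change that leaves the reaction graph intact. Hence Theorem~\ref{t.main} cannot follow from a certificate that uses only the graph and the monotonicity of the rates, as those in \cite{miller,alradhawi} do.

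\subsection{An Isolated Strand}

With species-dependent rates, instability does not require pools.

\begin{theorem}\label{t.open}
Let $0<\epsilon\le1/40$, $v_1=\epsilon/(1-\epsilon)$ and $v_2=1/v_1$. Consider a strand \eqref{eq:strand} with three codons, two species, constant inputs $(u^1,u^2)=(2\epsilon,2-2\epsilon)$, and rates
\[
(\lambda_1^p,\lambda_2^p,\lambda_3^p)=v_p\left(\frac2\eta,\ \frac1{\eta(1-\eta)},\ \frac1{1-\eta}\right).
\]
For all sufficiently small $\eta>0$, its unique steady state is unstable.
\end{theorem}

The global stability seen in the simulations of \cite[Sec.~III-C]{miller} thus fails in general. In this example species $1$ initiates rarely but is slow enough to fill most of the strand. A change of flux at the exit travels back through the jam almost at once and alters the mixture entering it. The new mixture reaches the exit after a delay and reverses the change. Unlike the oscillating RFM of \cite{ehrman}, the model has no regulation of initiation by the protein.

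\section{Conclusion}
\label{sec:conclusion}

The ORFM is globally exponentially stable under cross-talk of any strength when shared strands have equal rates and matched initiation. If either condition is removed, the steady state can be unique and unstable. The unstable examples use widely separated rates, and we do not claim that such rates occur in cells. Several questions remain. We have not identified the attractors of the unstable examples, nor decided whether an isolated two-codon strand is always globally stable. Global stability also remains open under (H1) when several shared strands each have constant shares but admit no common function $g$.

\section*{Appendix: Proofs}

\subsection*{A. Positivity and Proof of Proposition~\ref{p.steady}}

Let $\phi_t$ denote the flow of \eqref{eq:model}.

\begin{lemma}\label{l.pos}
For any network \eqref{eq:model}, $\phi_t(\Omega)\subset\Omega^\circ$ for all $t>0$. In particular, $\phi_1(\Omega)$ is a compact forward invariant subset of $\Omega^\circ$.
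\end{lemma}

\emph{Proof.} On $\Omega$, each pool, occupancy or vacancy $y$ has nonnegative inflow and outflow at most $\Lambda y$, for some constant $\Lambda$. Hence $\Omega$ is forward invariant, a positive variable stays positive, and a variable whose inflow is positive for all $t>0$ is itself positive for all $t>0$. If $\lambda_{\min}$ is the least of the rates $\lambda_j^{pi}$ with $j\ge1$, then
\begin{equation}\label{eq:vac}
\dot w_j\ge\lambda_{\min}(1-w_j)w_{j+1}-\Lambda w_j\ge\lambda_{\min}w_{j+1}-(\Lambda+\lambda_{\min})w_j.
\end{equation}
Downward induction from $w_{n+1}=1$ shows that all vacancies are positive for $t>0$, and bounded away from zero for $t\ge1$. Since $N_r>0$, some pool or occupancy is positive at $t=0$. Positivity passes along every transition of a ribosome, and the directed graph of these transitions is strongly connected through $z_E$. \done

\begin{lemma}\label{l.rfm}
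For $u>0$, system \eqref{eq:rfm} has exactly one steady state in $(0,1)^n$. Its occupancies $e_j$ and its flux $J$ are real-analytic in $u$, have positive derivatives, and tend to $0$ as $u\to0$.
\end{lemma}

\emph{Proof.} These facts are standard, and we include the argument. The steady-state equations are
\begin{equation}\label{eq:back}
e_n=\frac J{\lambda_n},\qquad e_j=\frac J{\lambda_j(1-e_{j+1})}\quad(j<n),\qquad u=\frac J{1-e_1}.
\end{equation}
The recursion keeps all $e_j$ in $(0,1)$ exactly for $J$ in a bounded interval $(0,J_{\max})$. There, $u$ and the $e_j$ are rational functions of $J$ with positive derivatives, and they vanish as $J\to0$. As $J\to J_{\max}$, some $e_j$ tends to $1$. This forces $j=1$, since otherwise $e_{j-1}$ would be unbounded. Thus $J\mapsto u$ is an analytic diffeomorphism onto $(0,\infty)$. \done

\emph{Proof of Proposition~\ref{p.steady}.} Inequality \eqref{eq:vac} also holds for an isolated strand, so its vacancies are positive at any steady state. The flux of species $p$ is then $u^pw_1=\pi^pJ$ at every codon, where $J=uw_1$. Hence $x_j^pw_{j+1}=\pi^pJ/\lambda_j^p$. Summing over $p$ gives $\lambda_js_jw_{j+1}=J$, so $s=e$ and $x$ has the stated form. Conversely, this point is a steady state.

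Let $\delta x$ be in the kernel of the Jacobian, and put $\beta_j=\delta w_j/w_j$, with $\beta_{n+1}=0$. The variation $\delta R_j^p$ is independent of $j$, which means that $\delta x_j^p/x_j^p=\beta_1-\beta_{j+1}$. Multiplying by $x_j^p$ and summing over $p$ gives $w_j\beta_j=s_j(\beta_{j+1}-\beta_1)$. By downward induction, $\beta_j=-b_j\beta_1$ with $b_j>0$ for $1\le j\le n$. The case $j=1$ gives $\beta_1=0$, and hence $\delta x=0$.

A steady state of the network lies in $\Omega^\circ$ by Lemma~\ref{l.pos} and has $R_0^{pi}=R_{n^i}^{pi}$. So \eqref{eq:pool} reduces to $\zeta_p=\zeta_E$, and the steady states are the points $\xi(c)$ in $\Omega$. If the effective rates do not depend on $c$, Lemma~\ref{l.rfm} shows that each $e_j^i(c)$ is $C^1$, has positive derivative, and tends to $0$ with $c$. Then $N(\xi(c))$ increases continuously and strictly from $0$ to $\infty$. \done

\subsection*{B. Proof of Theorem~\ref{t.main}}

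By the last paragraph, the functions $c_j^i$ in \eqref{eq:levels} are well defined, continuous and nondecreasing. Fix a state in $\Omega^\circ$ and a strand. For $1\le j\le n$, write $c_j=c_j(s_j)$ and $q_j^p=x_j^p/s_j$. We also assign a level and a composition to the input. By \eqref{eq:shares}, $u^p=\pi^pU(\zeta_p)$. With $u=\sum_pu^p$, define
\[
U(c_0)=u,\qquad q_0^p=u^p/u,\qquad c_{n+1}=c_0,\qquad q_{n+1}=q_0.
\]
The level $c_0$ lies between the least and the greatest $\zeta_p$, so $0<c_0<\bar c$. Let $R_j=\sum_pR_j^p$. By (H1),
\begin{equation}\label{eq:split}
R_j^p=q_j^pR_j\quad(0\le j\le n),\qquad R_0=U(c_0)(1-s_1),\qquad R_j=\lambda_js_j(1-s_{j+1})\quad(j\ge1),
\end{equation}
where $s_{n+1}=0$. For positive probability vectors, let $D(q\|q')=\sum_pq^p\log(q^p/q'^p)$. We use the standard bounds
\begin{equation}\label{eq:pinsker}
\tfrac12|q-q'|^2\le D(q\|q')\le\textstyle\sum_p(q^p-q'^p)^2/q'^p,
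\end{equation}
in which $|\cdot|$ is the $\ell_1$ norm.

\emph{Step 1: positivity of $V$.} Each integrand in $V$ is negative below the lower limit of its integral and positive above it. The last sum for codon $j$ equals $s_jD(q_j\|\pi)$. So $V\ge0$, with equality only when all levels equal $c^*$, all $s_j=e_j(c^*)$, and all $q_j=\pi$. This is the point $\xi^*$.

\emph{Step 2: the derivative of $V$.} The function $V$ is $C^1$, with $\partial V/\partial z_p=\mu(\zeta_p)$ and $\partial V/\partial x_j^p=m\psi_j^p$, where
\[
\psi_j^p=\mu(c_j)+\gamma^{-1}\log(q_j^p/\pi^p).
\]
Use the same formula to define $\psi_0^p=\psi_{n+1}^p$. We claim that
\begin{equation}\label{eq:match}
\psi_0^p=\mu(\zeta_p)\qquad(p\in P).
\end{equation}
On a private strand, $c_0=\zeta_p$ and $q_0^p=\pi^p=1$. On a shared strand, (H2) makes $U$ a multiple of $g^\gamma$, so
\[
q_0^p/\pi^p=U(\zeta_p)/U(c_0)=\big(g(\zeta_p)/g(c_0)\big)^\gamma.
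\]
This proves \eqref{eq:match} in both cases.

By \eqref{eq:split} and \eqref{eq:match}, the fluxes of the strand, including their effect on the pools, contribute to $\dot V$ the multiplicity $m$ times
\[
\sum_{j=0}^nR_j\sum_pq_j^p(\psi_{j+1}^p-\psi_j^p)=\sum_{j=0}^nR_j\big(\mu(c_{j+1})-\mu(c_j)\big)-\frac1\gamma\sum_{j=0}^nR_jD(q_j\|q_{j+1}).
\]
Since $c_{n+1}=c_0$, we have $\sum_{j=0}^n\int_{c_j}^{c_{j+1}}J(c)\mu'(c)\,dc=0$. The first sum on the right therefore equals $-\sum_jI_j$, where
\[
I_j=\int_{c_j}^{c_{j+1}}\big(J(c)-R_j\big)\mu'(c)\,dc.
\]
The net flux from $z_E$ to $z_p$ is $k_p^+(\zeta_E-\zeta_p)$. Adding all contributions gives
\begin{equation}\label{eq:diss}
-\dot V=\sum_pk_p^+(\zeta_p-\zeta_E)\big(\mu(\zeta_p)-\mu(\zeta_E)\big)+\sum_im^i\sum_{j=0}^{n^i}\left[I_j^i+\frac{R_j^i}{\gamma^i}D(q_j^i\|q_{j+1}^i)\right].
\end{equation}

\emph{Step 3: the sign of $I_j$.} For $0<c<\bar c$ and $1\le j\le n$, the difference $s_j-e_j(c)$ has the sign of $c_j-c$, even if $c_j$ is capped. Also, $u-U(c)$ has the sign of $c_0-c$. With $e_{n+1}=0$, the steady flux satisfies
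\[
J(c)=U(c)\big(1-e_1(c)\big)=\lambda_je_j(c)\big(1-e_{j+1}(c)\big).
\]
Compare these products with those in \eqref{eq:split}. If $c_j<c<c_{j+1}$, the upstream factor of $R_j$ is strictly smaller than that of $J(c)$, and the vacancy factor is no larger. Hence $R_j<J(c)$. If $c_{j+1}<c<c_j$, both comparisons reverse. Since $\mu'>0$, it follows that $I_j>0$ unless $c_j=c_{j+1}$. The same comparison shows that, for $c$ strictly between $c_j$ and $c_{j+1}$,
\begin{equation}\label{eq:gap}
|J(c)-R_j|\ge\big(1-e_{j+1}(c)\big)\cdot\begin{cases}|U(c)-U(c_0)|,&j=0,\\\lambda_j|e_j(c)-s_j|,&j\ge1.\end{cases}
\end{equation}

All terms of \eqref{eq:diss} are thus nonnegative. If they all vanish, the pools have a common level $c$. On every strand this gives $c_0=c$ and $q_0=\pi$, and then $c_j=c<\bar c$ and $q_j=\pi$ for all $j$. So $\xi=\xi(c)$, which in $\Omega$ means $\xi=\xi^*$. This proves part (1).

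\emph{Step 4: quadratic bounds.} Near $\xi^*$ no cap is active. The pool levels together with $(c_j^i,q_j^i)_{1\le j\le n^i}$ are then $C^1$ coordinates with a $C^1$ inverse. In them, $\xi(c)$ has all levels equal to $c$ and all compositions equal to $\pi^i$. Since $\mu'$ and $e_j'$ are positive at $c^*$, the bounds \eqref{eq:pinsker} show that $V$ lies between two positive multiples of $\|\xi-\xi^*\|^2$ near $\xi^*$.

In this neighborhood, \eqref{eq:gap} bounds $|J(c)-R_j|$ below by a positive multiple of $|c-c_j|$. So $I_j$ is at least a positive multiple of $(c_{j+1}-c_j)^2$, and $-\dot V$ is at least a positive multiple of
\[
Q=\sum_p(\zeta_p-\zeta_E)^2+\sum_i\sum_{j=0}^{n^i}\Big[(c_{j+1}^i-c_j^i)^2+|q_{j+1}^i-q_j^i|^2\Big].
\]
The pair $(c_0^i,q_0^i)$ is a $C^1$ function of the pool levels, and it equals $(\zeta_E,\pi^i)$ when they coincide. Summing differences along each strand therefore gives $\|\xi-\xi(\zeta_E)\|=O(\sqrt Q)$. Every entry of $\xi(c)$ increases with $c$. For $\xi\in\Omega$, conservation then yields
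\[
\|\xi(\zeta_E)-\xi^*\|=|N(\xi(\zeta_E))-N_r|=|N(\xi(\zeta_E))-N(\xi)|\le\|\xi(\zeta_E)-\xi\|.
\]
Hence $\|\xi-\xi^*\|=O(\sqrt Q)$. We have shown that
\begin{equation}\label{eq:quad}
a_1\|\xi-\xi^*\|^2\le V\le a_2\|\xi-\xi^*\|^2,\qquad-\dot V\ge a_3\|\xi-\xi^*\|^2
\end{equation}
near $\xi^*$ in $\Omega$, for some $a_1,a_2,a_3>0$.

\emph{Step 5: global convergence.} Outside this neighborhood, $V$ and $-\dot V$ are continuous and positive on the compact set $\phi_1(\Omega)\subset\Omega^\circ$. After a change of constants, \eqref{eq:quad} holds on all of $\phi_1(\Omega)$. Every solution lies in that set for $t\ge1$, so
\[
\|\xi(t)-\xi^*\|\le\sqrt{a_2/a_1}\;e^{-a_3(t-1)/(2a_2)}\|\xi(1)-\xi^*\|\qquad(t\ge1).
\]
The vector field is Lipschitz on $\Omega$, and Gronwall's inequality covers $0\le t\le1$. \done

\subsection*{C. Proof of Corollary~\ref{c.robust}}

The perturbation argument is of the type given in \cite{smith}. First consider the unperturbed extension. Its new occupancies receive no initiation, and \eqref{eq:vac} keeps the vacancies bounded away from zero for $t\ge1$. These occupancies therefore tend to zero, by induction along each strand. Every $\omega$-limit set is thus a compact invariant subset of the original $\Omega$. By the uniform estimate in Theorem~\ref{t.main}(2), it equals $\{\xi^*\}$.

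The Jacobian at $\xi^*$ preserves the tangent space of the original $\Omega$. It is Hurwitz there, as one sees by differentiating the flow in Theorem~\ref{t.main}(2) at $\xi^*$. The linearized equations of the new occupancies involve only those occupancies, and they are triangular with diagonal entries $-\lambda_j^{pi}w_{j+1}^i<0$. Hence the Jacobian is Hurwitz on the whole hyperplane $N=N_r$.

Choose an inner product in which its symmetric part is negative definite. On a small closed ball about $\xi^*$ in the hyperplane, the symmetric part remains negative definite, and the vector field points strictly inward on the boundary. Both properties persist under small changes of the rate constants. The ball then contains a single steady state, which is stable and attracts the ball. Every unperturbed solution enters the interior of the ball. By compactness of the state space and continuous dependence, so does every solution of every sufficiently close system. The steady state belongs to the state space, because that set is closed and forward invariant. \done

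\subsection*{D. Proof of Theorem~\ref{t.recip}}

\emph{Step 1: the added strands.} Set $k_1^+=\epsilon$ and $k_1^-=\epsilon/K_1$. Given $h,T>0$ and an integer $\nu>chT$, put $\rho=chT/\nu$ and $J=\epsilon ch$. Consider a private strand of species $k\in\{1,2\}$ with $\nu$ codons, $G(z)=z$, and
\[
\lambda_0=\frac J{K_kc(1-\rho)},\qquad\lambda_j=\frac J{\rho(1-\rho)}\quad(1\le j<\nu),\qquad\lambda_\nu=\frac J\rho.
\]
At level $c$, its steady state has flux $J$ and all occupancies equal to $\rho$. Let $a=J/\rho=\epsilon\nu/T$ and $b=J/(1-\rho)$. The linearized strand is
\[
\delta\dot x_j=a\,\delta x_{j-1}-(a+b)\delta x_j+b\,\delta x_{j+1},\qquad\delta x_0=\delta x_{\nu+1}=0,
\]
with the additional input $\epsilon h\,\delta\zeta_k$ at $j=1$. This is the forward equation of a random walk that steps right at rate $a$, steps left at rate $b$, and is killed on leaving $\{1,\dots,\nu\}$. Let $\tau$ be its lifetime when started at $1$. The impulse response of $\sum_j\delta x_j$ is $\epsilon h\Pr(\tau>t)$. At the complex frequency $r=\epsilon\sigma$ with $\re\sigma>0$, the transfer function from $\delta\zeta_k$ to the net uptake $\sum_j\delta\dot x_j$ is therefore $\epsilon y^\nu(\sigma)$, where
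\[
y^\nu(\sigma)=h\big(1-\mathbb E\,e^{-\sigma\epsilon\tau}\big).
\]

In the time variable $\epsilon t$ the walk has rates $\nu/T$ and $ch/(1-\rho)$, so $y^\nu$ does not depend on $\epsilon$. As $\nu\to\infty$, the probability of leaving on the left is at most $b/a\to0$, and the law of large numbers gives $\epsilon\tau\to T$ in probability. The functions $y^\nu$ are analytic and bounded by $2h$ on $\re\sigma>0$. By Vitali's theorem,
\begin{equation}\label{eq:delay}
y^\nu(\sigma)\to y(\sigma)=h(1-e^{-\sigma T})\qquad\text{locally uniformly on }\re\sigma>0.
\end{equation}
We add one such strand for each $k$, with parameters $(h_k,T_k)$ and functions $y_k^\nu$, $y_k$.

\emph{Step 2: the characteristic equation.} Let $C(r)$ be the transfer matrix from the pool levels to the numbers of ribosomes bound to the original strands. By Proposition~\ref{p.steady}(1), it is analytic near $r=0$, and $C(0)=C$. Extend it by a zero row and column for $E$, and let $K=\diag(K_1,\dots,K_M,1)$.

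The number of free and bound ribosomes of species $p$ changes at the rate $k_p^+(\zeta_E-\zeta_p)$. Let $\mathcal L_0$ be the Laplacian of the edges $\{p,E\}$, $2\le p\le M$, with weights $k_p^+$. Let $\mathcal L_1$ be the Laplacian of the edge $\{1,E\}$ with weight one. For $\re\sigma>0$ and $\epsilon\sigma$ sufficiently small, the strand variables can be eliminated from the eigenvalue equations. Then $\epsilon\sigma$ is an eigenvalue of the new network whenever
\[
A_\epsilon(\sigma)=\mathcal L_0+\epsilon\Big[\mathcal L_1+\sigma K+\sigma C(\epsilon\sigma)+\diag\big(y_1^\nu(\sigma),y_2^\nu(\sigma),0,\dots,0\big)\Big]
\]
is singular.

The kernel of $\mathcal L_0$ is spanned by the indicator vectors $f_1$ of $\{1\}$ and $f_2$ of $\{2,\dots,M,E\}$. On their orthogonal complement, $\mathcal L_0$ is positive definite. Write the bilinear form $A_\epsilon$ in a basis made of $f_1$, $f_2$ and a basis of that complement, and divide the first two rows by $\epsilon$. The resulting matrix has a block triangular limit as $\epsilon\to0$. Hence $\epsilon^{-2}\det A_\epsilon$ converges locally uniformly to a nonzero constant times
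\[
\chi^\nu(\sigma)=\big(1+\sigma d_{11}+y_1^\nu(\sigma)\big)\big(1+\sigma d_{22}+y_2^\nu(\sigma)\big)-(1-\sigma d_{12})(1-\sigma d_{21}),
\]
where $d_{kl}=f_k^T(K+C)f_l$. The hypothesis of the theorem says that $d_{12}\ne d_{21}$. Let $\chi$ be the same expression with $y_k$ in place of $y_k^\nu$.

\emph{Step 3: a zero in the right half-plane.} Let $\imath=\sqrt{-1}$. Near $\sigma=\imath$, take an analytic square root $\omega(\sigma)$ of $(1-\sigma d_{12})(1-\sigma d_{21})$. The identity $2(\re\omega)^2=|\omega^2|+\re(\omega^2)$ gives
\[
2\big(\re\omega(\imath)\big)^2=\sqrt{(1+d_{12}d_{21})^2+(d_{12}-d_{21})^2}+1-d_{12}d_{21}>2.
\]
We may thus choose the root with $\re\omega(\imath)>1$. Consider the equations
\begin{equation}\label{eq:tune}
h_k(1-e^{-\sigma T_k})=\omega(\sigma)-1-\sigma d_{kk},\qquad k=1,2.
\end{equation}
At $\sigma=\imath$, their right sides have positive real part. The map
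\[
(h,T)\mapsto h(1-e^{-\imath T})=2h\sin(T/2)\,e^{\imath(\pi-T)/2}
\]
is a diffeomorphism from $(0,\infty)\times(0,2\pi)$ onto the open right half-plane. So \eqref{eq:tune} can be solved for $h_k,T_k>0$ at $\sigma=\imath$. By the implicit function theorem, it can also be solved at a nearby non-real point $\sigma_0$ with $\re\sigma_0>0$. Fix the latter solution. Then $\chi(\sigma_0)=0$.

The entire function $\chi$ is not identically zero, since its term $h_1h_2e^{-\sigma(T_1+T_2)}$ dominates as $\sigma\to-\infty$ along the real axis. By \eqref{eq:delay} and Hurwitz's theorem, for some large $\nu$ the function $\chi^\nu$ has an isolated zero near $\sigma_0$. Fix this $\nu$. A second application of Hurwitz's theorem gives a zero of $\det A_\epsilon$ near $\sigma_0$ for all small $\epsilon$.

The corresponding eigenvalue is non-real and has positive real part. Since it is nonzero and $N$ is conserved, its eigenvector is annihilated by $N$. It is therefore an eigenvalue of the Jacobian restricted to the level set. \done

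\subsection*{E. Proof of Corollary~\ref{c.safe}}

For a single shared strand, (H2) implies constant shares, and constant shares imply (H2) with $g=U$ and $\gamma=1$. Sufficiency in both parts follows from Theorem~\ref{t.main}. For necessity, we apply Theorem~\ref{t.recip} to the network that contains only the given strand.

(1) Under (H1), Proposition~\ref{p.steady} gives $L_p=m\,u^p\ell(u)$, where $\ell(u)$ is the total steady occupancy of \eqref{eq:rfm} divided by $u$. Differentiation yields
\[
\sum_qC_{pq}-\sum_qC_{qp}=-m\,U(c)^2\,\ell'\big(U(c)\big)\,\frac{d\pi^p}{dc}(c).
\]
The function $\ell$ is positive and analytic by Lemma~\ref{l.rfm}, and $\ell(u)\le n/u$. It is therefore nonconstant, and the zeros of $\ell'$ are isolated. If some share $\pi^p$ is not constant, its derivative is nonzero on an interval. The expression above is then nonzero at some $c$ in that interval.

(2) Use the notation of \eqref{eq:harmonic}, and regard $e$ as a function of $u$ and the effective rate $\lambda_n$. Put $S=\sum_je_j$ and $\tilde\pi=\pi^1\lambda_n/\lambda_n^1$. If $\lambda_n^1\ne\lambda_n^2$, then $\tilde\pi\ne\pi^1$. We have
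\[
L_1=m\big(\pi^1S+(\tilde\pi-\pi^1)e_n\big),\qquad L_1+L_2=mS.
\]
Scaling both levels by a common factor scales $u$ and leaves $\pi^1$, $\tilde\pi$ and $\lambda_n$ unchanged. Varying $\zeta_1$ alone gives $\partial\log u/\partial\log\zeta_1=\pi^1$ and $\partial\log\lambda_n/\partial\log\zeta_1=\pi^1-\tilde\pi$. Consequently,
\[
c\sum_q(C_{1q}-C_{q1})=m(\tilde\pi-\pi^1)\left[\Big(u\frac{\partial e_n}{\partial u}+\lambda_n\frac{\partial e_n}{\partial\lambda_n}\Big)+\lambda_n\sum_{j<n}\frac{\partial e_j}{\partial\lambda_n}\right].
\]

It remains to show that the bracket is negative. For fixed $u$, the recursion $e_1=1-J/u$, $e_{j+1}=1-J/(\lambda_je_j)$ shows that each $e_j$ has negative derivative in $J$. So $\lambda_n=J/e_n$ has positive derivative in $J$, and $\partial e_j/\partial\lambda_n<0$. The sum over $j<n$ is nonempty because $n\ge2$.

Next, replace $(u,\lambda_n)$ by $(tu,t\lambda_n)$. Equations \eqref{eq:back} become
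\[
e_j=\frac{t\lambda_ne_n}{\lambda_j(1-e_{j+1})}\quad(j<n),\qquad u=\frac{\lambda_ne_n}{1-e_1}.
\]
The last right side, as a function of $(t,e_n)$, is nondecreasing in $t$ and strictly increasing in $e_n$. Since $u$ is fixed, $e_n$ is nonincreasing in $t$. The term in parentheses is its derivative at $t=1$, and so it is nonpositive. \done

\subsection*{F. Proof of Theorem~\ref{t.open}}

Substitution shows that the steady state is
\[
s=(\tfrac12,\,1-\eta,\,1-\eta),\qquad x_j^1=(1-\epsilon)s_j,\qquad x_j^2=\epsilon s_j,
\]
with fluxes $R_j^1=\epsilon$ and $R_j^2=1-\epsilon$. It is unique by Proposition~\ref{p.steady}.

Use the coordinates $s_j$ and $q_j=x_j^2/s_j$, and let $v(q)=v_1(1-q)+v_2q$. For $j\ge1$, the total flux $R_j$ is a constant times $s_jw_{j+1}v(q_j)$, and species $2$ carries the fraction $v_2q_j/v(q_j)$ of it. At $q=\epsilon$ we have $v=1$ and $v'=(1-2\epsilon)/(\epsilon(1-\epsilon))$. The fraction equals $1-\epsilon$ there, and its derivative is $v_1v_2/v^2=1$. Define
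\[
\beta_j=\frac{\delta w_j}{w_j},\qquad\theta_j=\frac{\delta q_j}{1-2\epsilon},\qquad\Gamma=\frac{(1-2\epsilon)^2}{\epsilon(1-\epsilon)}=\frac1{\epsilon(1-\epsilon)}-4>36,
\]
with $\beta_4=\theta_0=0$. The variations $F_j=\delta R_j$ of the total fluxes are
\[
F_0=\beta_1,\qquad F_j=\beta_{j+1}-\frac{w_j}{s_j}\beta_j+\Gamma\theta_j\quad(1\le j\le3).
\]
Moreover, $\delta R_j^2=(1-\epsilon)F_j+(1-2\epsilon)\theta_j$ and $\delta x_j^2=-\epsilon w_j\beta_j+(1-2\epsilon)s_j\theta_j$. It follows that $r$ is an eigenvalue exactly when the six equations
\begin{equation}\label{eq:six}
rw_j\beta_j=F_j-F_{j-1},\qquad(rs_j+1)\theta_j=\theta_{j-1}-rw_j\beta_j,\qquad j=1,2,3,
\end{equation}
have a nonzero solution $(\beta,\theta)$.

The determinant of \eqref{eq:six} is a polynomial in $r$ whose coefficients extend continuously to $\eta=0$. There $w_2=w_3=0$, so two of the equations say that $F_1=F_2=F_3=\Gamma\theta_3$. They determine $\beta_2$ and $\beta_3$. The other four become
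\[
(r+2)\beta_1=2\Gamma\theta_3,\qquad(r+2)\theta_1=-r\beta_1,\qquad(r+1)\theta_2=\theta_1,\qquad(r+1)\theta_3=\theta_2.
\]
The determinant at $\eta=0$ is thus a nonzero multiple of
\[
(r+1)^2(r+2)^2+2\Gamma r=r^4+6r^3+13r^2+(12+2\Gamma)r+4.
\]

If all its roots had nonpositive real part, it would factor as $(r^2+ar+b)(r^2+a'r+b')$ with nonnegative coefficients. This would give
\[
78=(a+a')(b+b'+aa')\ge ab'+a'b=12+2\Gamma>84,
\]
a contradiction. So some root has positive real part, and by Hurwitz's theorem the same holds for all small $\eta>0$. \done

\end{document}
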